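# ON THE LIMITS OF SOLUTIONS OF VARIATIONAL INEQUALITIES WITH STAR-SHAPED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variational inequality with a linear coercive operator on a Hilbert space $V$, $5\le\dim V\le\infty$, compactly embedded in a Hilbert space $H$. The constraint set is star-shaped with respect to a ball of $H$, excludes the unconstrained solution, and is perturbed within this class. For a nonsymmetric operator, we determine all limits of the solution sets: they are the compact subsets of an explicit set that satisfy an index condition. In particular, every solution is destroyed by some arbitrarily small perturbation. If the limit set is convex, then its solution always persists exactly when the operator is symmetric. The proof cancels pairs of solutions along Legendrian arcs. A convection-diffusion problem illustrates the results.

**Keywords.** Variational inequality; Star-shaped set; Clarke tangent cone; Mosco convergence; Fixed point index.

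## 1. INTRODUCTION

A coercive linear variational inequality on a nonempty closed convex set has exactly one solution [1], and this solution varies continuously under Mosco convergence of the convex set [2]. Neither fact requires the operator to be symmetric. For variational-hemivariational inequalities, convergence results with convex constraints can be found in [3, 4].

Naniewicz [5] replaced convexity by star-shapedness with respect to a ball, testing the inequality on the Clarke tangent cone. His existence theory was extended by Migórski and Fengzhen [6] and by Chadli and Yao [7]. In the proof of [7, Theorem 3.1], the a priori bound and the penalty threshold depend on the constraint set only through the ball. Hence solutions exist and stay bounded when the set varies around a fixed ball. This suggests a question which, to our knowledge, has not been studied: *when the sets converge, what can the solutions converge to?*

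We answer it for linear coercive nonsymmetric operators, without additional potentials, in the compactly embedded setting of [7]. We assume that the dimension is at least five and that the unconstrained solution is not admissible. Let $R$ be the set of boundary points that satisfy the inequality when it is tested only against the ball. Theorem 3.1 says that the limits of solution sets are exactly the compact subsets of $R$ meeting every relatively open and closed part of nonzero index.

For a convex limit set, this means that every point of the component of $R$ through the solution is a limit of *unique* solutions of perturbed problems. For a symmetric operator, only the solution itself is such a limit (Theorem 3.2). Thus symmetry, which plays no role in Mosco's theorem, decides whether the solution survives star-shaped perturbations.

The connection between the index and essential sets of fixed points is classical [8, 9]. There, however, the map may be perturbed arbitrarily. Here only the constraint moves, and the symmetric case shows that this is a real restriction.

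Our main tool, Proposition 3.1, removes two tangencies of opposite index between a graph and a nonintegrable hyperplane field. Its last step is modelled on the Giroux–Fuchs elimination lemma for surfaces in contact 3-manifolds [10]; see [11, 12] for hypersurfaces in contact manifolds of higher dimension, and [13] for related flexibility of non-Lagrangian submanifolds. In our situation the field need not be contact, no connecting trajectory is given, and the slope of the perturbation must be controlled to preserve the ball.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For a Lipschitz function $\ell$, we write $\operatorname{Lip}\ell$, $\ell^0$ and $\partial\ell$ for its Lipschitz constant, Clarke derivative and Clarke gradient [14]. A vector $v$ belongs to the Clarke tangent cone $T_C(u)$ if, whenever $u_k\to u$ in $C$ and $t_k\downarrow0$, there are $v_k\to v$ with $u_k+t_kv_k\in C$.

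**Definition 2.1.** A nonempty closed set $C\subset H$ is *$\rho$-star-shaped* if $tu+(1-t)v\in C$ whenever $u\in C$, $|v|\le\rho$ and $t\in[0,1]$. A *gauge* is a nonnegative, positively homogeneous Lipschitz function.

A ball with another center is reduced to this case by translation. A gauge satisfies $\ell^0(u;\pm u)=\pm\ell(u)$, and therefore
$$(\xi,u)=\ell(u)\quad\text{for all }\xi\in\partial\ell(u).\tag{2.1}$$

**Lemma 2.1.** *A set $C$ is $\rho$-star-shaped if and only if $C=\{\ell\le1\}$ for a gauge with $\operatorname{Lip}\ell\le1/\rho$. If $\ell(u)=1$, then $T_C(u)=\{v:\ell^0(u;v)\le0\}$.*

*Proof.* Let $\ell$ be the Minkowski functional of a $\rho$-star-shaped set. For $t>\ell(u)$ and $s=|v|/\rho>0$, the point $(u+v)/(t+s)$ is a convex combination of $u/t$ and $v/s$, so it lies in $C$. Thus $\ell(u+v)\le\ell(u)+|v|/\rho$. The converse follows from $\ell(tu+(1-t)v)\le t\ell(u)+(1-t)|v|/\rho$.

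If $\ell(u)=1$, then $0\notin\partial\ell(u)$ by (2.1), and the inclusion $\supset$ is [14, Theorem 2.4.7]. Conversely, let $v\in T_C(u)$, $u_k\to u$ and $t_k\downarrow0$. The definition, applied to $u_k/\ell(u_k)$ and $t_k/\ell(u_k)$, gives $v_k\to v$ with $\ell(u_k+t_kv_k)\le\ell(u_k)$. Hence $\ell^0(u;v)\le0$. $\square$

**Definition 2.2.** We write $C_n\xrightarrow{\rho}C$ if each $C_n$ is $\rho_n$-star-shaped, $\rho_n\to\rho$, and the gauges of $C_n$ converge to that of $C$ uniformly on the unit ball.

**Remark 2.1.** For bounded $C$, the last condition can be replaced by Hausdorff convergence in $H$. Indeed, both amount to $(1-\varepsilon_n)C\subset C_n\subset(1+\varepsilon_n)C$ with $\varepsilon_n\to0$.

We use the fixed point index $\operatorname{ind}(\Phi,U)=\deg(I-\Phi,U,0)$ of upper semicontinuous maps with nonempty compact convex values and relatively compact range. It has the usual normalization, additivity, homotopy and finite-dimensional reduction properties [15]. We also use Thom's transversality theorem [16] and the following result.

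**Theorem 2.1.** [17, Section 3.3] *Let $\beta$ be a 1-form on a 3-manifold with $\beta\wedge d\beta\ne0$ everywhere. Let $\gamma$ be a compact embedded arc which is Legendrian, that is, $\beta(\gamma')=0$, near its ends. Then $\gamma$ can be $C^0$-approximated by embedded Legendrian arcs that agree with it near the ends.*

In the rest of this section, $X$ is an $m$-dimensional Riemannian manifold. Let $a(x,z)\in T_x^*X$ be smooth on an open subset of $X\times\mathbb R$, which contains all graphs considered. For $g\in C^\infty(X)$, put
$$\beta_g=a(\cdot,g)-dg,\qquad \omega=d_xa+a\wedge\partial_za .$$
Along the graph of $g$, we have
$$d\beta_g=\omega-\beta_g\wedge\partial_za .\tag{2.2}$$
Replacing $a$ by $a(x,g+z)-dg$ turns $g$ into $0$ and $\omega$ into $\omega(x,g+z)$. We call this *normalizing*. The *index* of a nondegenerate zero of $\beta_g$ is the sign of its Jacobian determinant. Positive definite matrices are not assumed to be symmetric.

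**Definition 2.3.** A *$\delta$-perturbation of $g$* is a function $\psi\in C_c^\infty(X)$ such that, at every point,
$$|\psi|<\delta\quad\text{and}\quad\operatorname{dist}\big(d\psi,\{\tau\beta_g:0\le\tau\le1\}\big)<\delta .$$

For $\delta>0$, we fix a smooth cutoff $\chi_\delta(x)\in[0,1]$ which is nonincreasing in $|x|$, equals $1$ near $0$, vanishes for $|x|\ge\delta$, and satisfies $|x||d\chi_\delta|\le\delta$. A slowly varying function of $\log|x|$ has these properties.

**Lemma 2.2.** *Given $q\in X$, a sign $\sigma$ and $\delta>0$, there is a $\delta$-perturbation $\psi$ of $g$, supported arbitrarily near $q$, such that $\psi(q)=0$ and $q$ is a nondegenerate zero of $\beta_{g+\psi}$ of index $\sigma$.*

*Proof.* In coordinates centered at $q$, take $\psi=\chi_{\delta'}(x)\big(\beta_g(q)\cdot x+\frac12Sx\cdot x\big)$. The Jacobian at $q$ is a fixed matrix minus $S$, so a suitable large diagonal $S$ gives the index $\sigma$. For this $S$, we have $d\psi=\chi_{\delta'}\beta_g+O(\delta')$ as $\delta'\to0$. $\square$

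**Lemma 2.3.** *Let $p$ be a nondegenerate zero of $\beta_0$ with $\omega(p,0)\ne0$. Let $\psi_0$ be a smooth germ with $\psi_0(p)=0$ and $d\psi_0(p)=0$, such that $p$ is a nondegenerate zero of $\beta_{\psi_0}$ of the same index. Then there is an arbitrarily $C^1$-small $\psi$, supported arbitrarily near $p$, such that $\psi=\psi_0$ near $p$ and $\beta_\psi$ has the same zeros as $\beta_0$.*

*Proof.* By (2.2), the two Jacobians $M_0,M_1$ have the same skew part $J\ne0$. We first join them through nonsingular matrices with skew part $J$.

Let $\tau$ be large. The determinant is affine in each diagonal entry. We can therefore add $\pm\tau$ continuously to these entries, one at a time, without decreasing $|\det|$. This joins $M_i$ to $M_i+\tau E_i$, where $E_i=\operatorname{diag}(\pm1)$, and a segment then leads to $J+\tau E_i$. In particular, $\det E_0=\det E_1$.

Conjugating $E_i$ along a path in $SO(m)$ permutes its signs. If, say, $J_{12}\ne0$, then $J+\operatorname{diag}(\sigma,\sigma,\pm\tau,\dots,\pm\tau)$ is nonsingular for $|\sigma|\le\tau$, because its Schur complement is
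$$\begin{pmatrix}\sigma&J_{12}\\-J_{12}&\sigma\end{pmatrix}+O(1/\tau).$$
So two equal signs can be reversed, and the required path exists.

Write it as $M_0-S_r$, $0\le r\le1$, with $S_r$ symmetric and smooth in $r$. In coordinates centered at $p$, we have $\psi_0=\frac12S_1x\cdot x+\psi_1$ with $\psi_1=O(|x|^3)$. Put
$$\psi=\tfrac12S_{\chi_\delta(x)}x\cdot x+\chi_\delta\psi_1 .$$
For $|x|\le\delta$, we get $\beta_\psi=(M_0-S_{\chi_\delta(x)})x+O(\delta|x|)$. For small $\delta$, this vanishes only at $x=0$. $\square$

## 3. PROBLEM STATEMENT AND MAIN RESULTS

Let $V$ be a Hilbert space, densely and compactly embedded in $H$, so that $V\subset H\subset V^*$. We consider problem (3.1) of [7] with $j=\varphi=0$:
$$\begin{cases}\text{Find }u\in C\cap V\text{ such that}\\ \langle Au-f,v\rangle\ge0\quad\text{for all }v\in T_C(u)\cap V.\end{cases}\tag{3.1}$$
Its solution set is denoted by $S(C)$. The following hypotheses hold throughout this section.

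[H$_V$] $5\le\dim V\le\infty$.

[H$_A$] $A:V\to V^*$ is linear and bounded, and $\langle Av,v\rangle\ge a_A\|v\|_V^2$ with $a_A>0$.

[H$_C$] $C\subset H$ is $\rho$-star-shaped, with gauge $\ell$.

[H$_f$] $f\in V^*$ and $\bar u:=A^{-1}f\notin C$.

Put $w(u)=f-Au$ and $\lambda(u)=\langle w(u),u\rangle$. The function $\lambda$ is concave and bounded above; fix $\Lambda>\sup\lambda$. For $L>0$, let
$$D_L=\{u\in V: w(u)\in H,\ |w(u)|\le L\lambda(u)\}.$$
This set is convex. It is compact in $V$, because it is closed and $A^{-1}:H\to V$ is compact. Moreover, $\bar u\in D_L$ and $0\notin D_L$. We define
$$R=\{u\in\partial C\cap V:\ \langle Au-f,v-u\rangle\ge0\text{ for all }v\in V\text{ with }|v|\le\rho\}.$$
Equivalently, $R=D_{1/\rho}\cap\{\ell=1\}$. Thus $R$ is compact in $V$, and $\lambda>0$ on $R$.

Let $h(r)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $r<1$, $r=1$ or $r>1$. A variant of the exact penalization of [5, 7] leads to the map
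$$\Phi_\ell(u)=\bar u-\Lambda A^{-1}\big(h(\ell(u))\,\partial\ell(u)\big),\qquad u\in V.$$
It is upper semicontinuous, with compact convex values and relatively compact range.

**Lemma 3.1.** (i) *The following are equivalent: $u\in S(C)$; $\ell(u)=1$ and $w(u)\in\mu\,\partial\ell(u)$ for some $\mu>0$; $u\in\Phi_\ell(u)$. Moreover, $S(C)\subset R$.*

(ii) *Let the gauges $\ell_n$ converge to $\ell$ uniformly on compact subsets of $H$, with $\limsup\operatorname{Lip}\ell_n\le1/\rho$. Then any neighborhood of $R$ in $V$ contains, for large $n$, all fixed points of $(1-\tau)\Phi_\ell+\tau\Phi_{\ell_n}$, $0\le\tau\le1$.*

*Proof.* (i) Let $u\in S(C)$. Since $u\ne\bar u$, we have $\ell(u)=1$. By Lemma 2.1, $v-u\in T_C(u)$ for $|v|\le\rho$. Hence $u\in R$, and $w(u)\in H$. The convex cone $T_C(u)$ has interior points, so $T_C(u)\cap V$ is dense in it. Therefore $w(u)$ belongs to its polar cone. This cone is $\mathbb R_+\partial\ell(u)$, since $\partial\ell(u)$ is convex, weakly compact and misses $0$. The converse implication follows from Lemma 2.1.

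By (2.1), $\mu=\lambda(u)<\Lambda$, so solutions are fixed points. Conversely, a fixed point has $\ell(u)=1$: otherwise either $u=\bar u\in C$ or $\lambda(u)=\Lambda\ell(u)>\Lambda$.

(ii) At a fixed point, $w(u)=\mu\xi+\mu'\xi'$ with $\xi\in\partial\ell(u)$, $\xi'\in\partial\ell_n(u)$ and $\mu,\mu'\ge0$. By (2.1) and the definition of $h$,
$$\lambda(u)=\mu\ell(u)+\mu'\ell_n(u)\ge\mu+\mu'.$$
Thus $u\in D_L$ for $L=\max\{1/\rho,\operatorname{Lip}\ell_n\}$. As in (i), $\ell(u)$ and $\ell_n(u)$ cannot both be less than $1$, or both greater than $1$. By compactness, every sequence of such points with $n\to\infty$ has a subsequence converging to a point of $R$. $\square$

A *piece* is a relatively open and closed subset $R'$ of $R$. Its *index* is $\operatorname{ind}R'=\operatorname{ind}(\Phi_\ell,U)$, where $U\subset V$ is bounded and open with $U\cap R=\overline U\cap R=R'$. We have $\operatorname{ind}R=1$, and a piece containing no solution has index $0$.

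A nonempty compact set $K\subset V$ is *attainable* if $S(C_n)\to K$ in the Hausdorff metric of $V$ for some sequence $C_n\xrightarrow{\rho}C$. By compactness of $D_L$, every sequence $C_n\xrightarrow{\rho}C$ has a subsequence whose solution sets converge.

**Theorem 3.1.** *Assume* [H$_V$], [H$_A$], [H$_C$] *and* [H$_f$], *and let $A$ be nonsymmetric. A nonempty compact set $K\subset V$ is attainable if and only if $K\subset R$ and $K$ meets every piece of nonzero index. In that case, the sets $S(C_n)$ can be taken finite. If $K$ is a singleton, they can be taken to be singletons.*

The proof rests on the following result, stated in the notation of Section 2.

**Proposition 3.1.** *Let $X$ be connected, $m\ge4$, and $\omega(x,g(x))\ne0$ for all $x\in X$. Suppose that $\beta_g$ has exactly two zeros $p_0,p_1$, which are nondegenerate of indices $+1,-1$. Then, for every $\delta>0$, there is a $\delta$-perturbation $\psi$ of $g$ such that $\beta_{g+\psi}$ has no zeros.*

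*Proof.* Arbitrarily $C^1$-small, compactly supported changes of $g$ can be absorbed into $\psi$. We normalize at the start and after each such change, and write $\beta=\beta_0$. Put $b(t)=t(1-t)/2$.

**Step 1.** *We prepare the two zeros.* Let $I$ be a compact interval containing $[0,1]$ in its interior. Choose an embedded arc $\gamma:I\to X$ with $\gamma(i)=p_i$ for $i=0,1$, and with $\iota_{\gamma'}\omega\ne0$ everywhere. This is possible by transversality. Indeed, a nonzero 2-form has rank at least two, so the set $\{\iota_v\omega=0\}\subset TX$ lies locally in a submanifold of codimension two. Take coordinates $(t,x')$ with $\gamma(t)=(t,0)$.

Near $t=i$, solve $z'=a(t,0,z)(\partial_t)$ with $z(i)=0$, and put $\kappa(t)=\iota_{\partial_t}\omega(t,0,z(t))$. Choose a constant covector $\eta$ which annihilates $\partial_t$ and is independent of $\kappa(i)$. Let
$$\psi_0=z(t)+c(t)\cdot x'-\tfrac N2|x'|^2,$$
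where $c(t)$ is determined by requiring
$$\beta_{\psi_0}(t,0)=b(t)\big(\kappa(t)+b(t)\eta\big).\tag{3.2}$$
Both $\psi_0$ and $d\psi_0$ vanish at $p_i$. By (3.2) and (2.2), the Jacobian of $\beta_{\psi_0}$ there is
$$\begin{pmatrix}0&(b'-1)\kappa^T\\ b'\kappa&Q_0\end{pmatrix},\tag{3.3}$$
where $Q_0$ is positive definite for large $N$. Its determinant is $b'(1-b')\det Q_0\;\kappa^TQ_0^{-1}\kappa$. As $b'(0)=\frac12$ and $b'(1)=-\frac12$, this is positive at $p_0$ and negative at $p_1$.

We apply Lemma 2.3 at both points and normalize. Now $\kappa=\iota_{\gamma'}\omega$ is nonzero on $I$, and $\beta$ satisfies (3.2) near $t=0,1$. Shrink $I$ so that (3.2) also holds on $I\setminus(0,1)$.

**Step 2.** *We arrange that $\Xi:=\iota_{\gamma'}(\beta\wedge d\beta)\ne0$ for $t\ne0,1$.* By (2.2),
$$\Xi=\beta(\gamma')\omega-\beta\wedge\kappa .$$
Where (3.2) holds, $\Xi=-b^2\eta\wedge\kappa$. So the zeros of $\Xi$ other than $0,1$ form a compact subset of $(0,1)$. Take $\zeta\in C_c^\infty(0,1)$ equal to $1$ near this subset.

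Add to $g$ the function $\zeta(t)\,c\cdot x'$, cut off in $x'$ away from the arc, where $c\in\mathbb R^{m-1}$ is a small constant. This creates no zeros of $\beta$, and it changes $\Xi$ into $\Xi+\zeta\,c\wedge\kappa$. For $t\ne0,1$, the new form can vanish only where $\zeta=1$. For each such $t$, the equation $c\wedge\kappa(t)=-\Xi(t)$ confines $c$ to a line depending smoothly on $t$. Since $m-1\ge3$, almost every $c$ avoids all these lines.

**Step 3.** *We make the arc Legendrian.* Let $I'\subset(0,1)$ be a compact interval whose interior contains the support of $\beta(\gamma')$. The kernels of $\Xi(t)$ have codimension at least two, so almost every constant vector $e_1$ avoids them for all $t\in I'$. Let $e_2(t)$ be the vector dual to $\iota_{e_1}\Xi(t)$. Then
$$(\beta\wedge d\beta)(\gamma',e_1,e_2)\ne0 .$$
Hence, for small $y_1,y_2$, the map $(t,y_1,y_2)\mapsto\gamma(t)+y_1e_1+y_2e_2(t)$ parametrizes a 3-dimensional submanifold around $\gamma(I')$ on which $\beta\wedge d\beta\ne0$.

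Apply Theorem 2.1 to $\gamma|_{I'}$ in this submanifold. We obtain an embedded arc $\gamma:I\to X$, unchanged outside $I'$, such that
$$\beta(\gamma')=0\ \text{ on }I,\qquad \beta\wedge\iota_{\gamma'}d\beta\ne0\ \text{ for }t\ne0,1.\tag{3.4}$$

**Step 4.** *We choose coordinates.* By (3.2), $\beta/b$ extends to a smooth nowhere vanishing covector field along $\gamma$. Take coordinates $(t,s,y)$, $y\in\mathbb R^{m-2}$, with $\gamma(t)=(t,0,0)$ and $\beta=b\,ds$ along $\gamma$. Write $a=a^tdt+a^sds+a^y\cdot dy$. Then
$$a^t=k_0s+k_1z+\mu\cdot y+O_2,\qquad a^y=q_0s+q_1z+Qy+O_2,\tag{3.5}$$
where the coefficients depend on $t$, and $O_2=O(s^2+z^2+|y|^2)$.

We have $\mu=-d\beta(\partial_t,\partial_y)$, so (3.4) gives $\mu(t)\ne0$ for $t\ne0,1$. At $t=0,1$, formula (3.3) shows that $\mu=0$, that $k_0=b'-1<0$, and that $Q$ is positive definite.

Substitute $s+\frac12N_1b(t)|y|^2$ for $s$. In (3.5), this only replaces $Q$ by $Q+N_1b^2\,\mathrm{Id}$. Taking $N_1$ large, we may assume that $Q$ is positive definite on all of $I$. Put
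$$\Delta_j=k_j-\mu\cdot Q^{-1}q_j,\qquad j=0,1.$$

Decrease $\delta<1$ so that $k_0+\delta|k_1|<0$ at $t=0,1$. Choose a smooth $\theta\ge0$, supported in the interior of $I$ and constant near $0$ and near $1$, with
$$b<\theta\le\max\{b,0\}+\delta\quad\text{on }I.$$
Now substitute $s+N_2b(t)\,s\,(Q\mu)\cdot y$ for $s$. In (3.5), this only replaces $q_0$ by $q_0+N_2b^2Q\mu$, so it decreases $\Delta_0$ by $N_2b^2|\mu|^2$. For large $N_2$, we obtain
$$\Delta_0+|\theta\Delta_1-\theta'|<0\quad\text{on }I.\tag{3.6}$$
Indeed, (3.6) already holds near $t=0,1$, and $b^2|\mu|^2>0$ at all other points. Neither substitution changes $ds$ along $\gamma$.

**Step 5.** *We remove the zeros.* Let $\zeta(y)\in[0,1]$ be smooth, equal to $1$ near $0$, and supported in $|y|<r$. Define
$$\psi=\theta(t)\,\zeta(y)\,s\,\chi_\delta(s/\varepsilon),$$
where first $r$ and then $\varepsilon$ are chosen small.

The derivative of $s\chi_\delta(s/\varepsilon)$ lies in $[-\delta,1]$. So $d\psi=c\,ds+O(\varepsilon)$, with a coefficient $c\in[-\delta\theta,\theta]$. On the support of $\psi$, we also have $\beta=b\,ds+O(r+\varepsilon)$. Thus $\psi$ is an $M\delta$-perturbation, where $M$ depends only on the size of $ds$ along $\gamma$. As $\delta$ is arbitrary, it remains to show that $\beta_\psi$ has no zeros.

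Any zero lies in the box $t\in I$, $|s|\le\varepsilon$, $|y|\le r$. There $\psi$ and $\partial_y\psi$ are $O(|s|)$. Since $Q$ is invertible and $r$ is small, the equation $a^y=\partial_y\psi$ gives $|y|\le M_r|s|$, with $M_r$ independent of $\varepsilon$. For small $\varepsilon$, it follows that $\zeta=1$ near the zero.

Put $\tau=\chi_\delta(s/\varepsilon)\in[0,1]$, so that $\psi=\tau\theta s$ at the zero. The equation $a^y=0$ now gives
$$y=-Q^{-1}(q_0+\tau\theta q_1)s+O(s^2).$$
The equation $a^t=\partial_t\psi$ therefore becomes
$$s\,\big[\Delta_0+\tau(\theta\Delta_1-\theta')+O(\varepsilon)\big]=0 .$$
By (3.6), $s=0$, and hence $y=0$. But at such a point the $ds$-component of $\beta_\psi$ is $b-\theta<0$, a contradiction. $\square$

*Proof of Theorem 3.1.* **Step 1.** *Necessity.* Let $C_n\xrightarrow{\rho}C$ and $S(C_n)\to K$. Lemma 3.1 gives $K\subset R$. If a piece $R'$ misses $K$, choose the set $U$ defining its index with $\overline U\cap K=\emptyset$. For large $n$, Lemma 3.1(ii) and homotopy invariance give $\operatorname{ind}R'=\operatorname{ind}(\Phi_{\ell_n},U)=0$, where $\ell_n$ is the gauge of $C_n$.

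For sufficiency, fix $\varepsilon>0$ and put $L=1/\rho+\varepsilon$. It is enough to find a gauge $\tilde\ell$ with $\operatorname{Lip}\tilde\ell\le L$ and $|\tilde\ell-\ell|\le\varepsilon|\cdot|$, whose solution set is within Hausdorff distance $\varepsilon$ of $K$.

**Step 2.** *Reduction to a sphere.* Let $E_n\subset H$ be increasing finite-dimensional subspaces with dense union and $\dim E_n=m+1\ge5$. Let $P_n$ be the orthogonal projections, and put
$$V_n=\bar u+A^{-1}E_n,\qquad G=P_nA^{-1}|_{E_n}.$$
The operator $G$ is positive definite. It is nonsymmetric for large $n$, because $\bigcup E_n$ is dense in $V^*$. Hence $x=P_nu$ is an affine coordinate on $V_n$, in which
$$w=G^{-1}(P_n\bar u-x),\qquad\lambda=(w,x).$$
The 1-form $\alpha=(w,dx)$ has a constant differential $d\alpha\ne0$.

Write $x=e^z\vartheta$, with $\vartheta$ in the unit sphere $\mathbb S^m$. On $\{\lambda>0\}$, define $a(\vartheta,z)$ by $\alpha=\lambda(dz-a)$. Then
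$$|w|^2=\lambda^2e^{-2z}(1+|a|^2),\qquad \alpha\wedge d\alpha=-\lambda^2(dz-a)\wedge\omega.\tag{3.7}$$
The covectors whose wedge product with a given nonzero 2-form vanishes form a space of dimension at most two. So $\alpha\wedge d\alpha$ vanishes only on an affine subspace of dimension at most two. Consequently, $\omega\ne0$ for $\vartheta$ outside a 2-dimensional great sphere $\mathcal G$.

Each $g\in C^\infty(\mathbb S^m)$ defines a gauge $\ell^g=e^{z-g(\vartheta)}$ on $E_n$, which we extend to $H$ by composing with $P_n$. We have $|\nabla\ell^g|^2=e^{-2g}(1+|dg|^2)$. Call $g$ *admissible* if
$$1+|dg|^2<L^2e^{2g}.\tag{3.8}$$
This implies $\operatorname{Lip}\ell^g\le L$. If $\ell^g(\bar u)>1$, then, by Lemma 3.1(i), the solutions for $\ell^g$ lie in $V_n$. They are exactly the points of the graph of $g$ where $\lambda>0$ and $\beta_g=0$.

The index of a nondegenerate zero equals its fixed point index. To see this, note that $\Phi_{\ell^g}$ takes values in $V_n$, and that in the coordinate $x$,
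$$I-\Phi_{\ell^g}=G\big(-w+\Lambda h(\ell^g)\nabla\ell^g\big),\qquad\det G>0.$$
In the coordinates $(\vartheta,r)$ with $r=\ell^g$, the bracket is the covector field
$$\lambda(a-dg)+\big(\Lambda h(r)-\lambda/r\big)dr .$$
Its last component has the sign of $r-1$ when $r\ne1$. Its first part is $\lambda\beta_g$ when $r=1$. The linear homotopy to $\beta_g+(r-1)dr$ therefore preserves the local degree.

Finally, average $\ell|_{E_n}$ over $SO(E_n)$ against a smooth probability density supported within $1/n$ of the identity, and add $|x|/n$. This gives gauges $\ell_n=\ell^{g_n}$ satisfying the assumptions of Lemma 3.1(ii). They are convex if $\ell$ is. By transversality, after a further $C^\infty$-small change we may assume that the zeros of $\beta_{g_n}$ are nondegenerate, and hence finite in number.

**Step 3.** *Connecting the zeros.* Fix $L_1\in(1/\rho,L)$ and put
$$\Sigma_n=V_n\cap\{\ell_n=1\},\qquad Y_n=\Sigma_n\cap D_{L_1},\qquad W_n=\{u\in\Sigma_n:|w(u)|<L\lambda(u)\}.$$
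For large $n$, all solutions for $\ell_n$ lie in $Y_n$, and $Y_n\subset W_n$. We claim that every $u\in R$ has the following properties.

(a) $\operatorname{dist}_V(u,Y_n)\to0$.

(b) There is an open ball $B_u\subset V$ centered at $u$ such that, for large $n$, $Y_n\cap B_u$ lies in one component of $W_n$.

Choose $\hat u\in A^{-1}\bigcup E_n$ with $L|\hat u-u|<1/4$. For $v$ in a fixed ball around $u$ and large $n$, (2.1) gives
$$(\xi,\hat u)\ge\ell_n(v)-L|\hat u-v|>\tfrac12\quad\text{for all }\xi\in\partial\ell_n(v).\tag{3.9}$$
On a smaller ball, there is thus a continuous map $\pi_n(v)=v+t\hat u$ with $\ell_n(\pi_nv)=1$ and $|t|\le2|\ell_n(v)-1|$. It preserves $V_n$, and
$$|w(\pi_nv)|\le|w(v)|+|t||A\hat u| .$$

Recall that $\lambda$ is continuous and $\lambda(u)>0$. Hence, if $B_u$ is small and $n$ is large, $\pi_n$ maps the convex set $V_n\cap D_{L_1}\cap B_u$ into $W_n$. It fixes $Y_n\cap B_u$, which proves (b). The points $v_n=\bar u-A^{-1}P_nw(u)$ tend to $u$ and satisfy $|w(v_n)|\le\lambda(u)/\rho$. Therefore $\pi_nv_n\to u$, and $\pi_nv_n\in Y_n$ for large $n$. This proves (a).

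Cover $R$ by finitely many balls $B_u$, and link two of them when they have a common point in $R$. The resulting connected classes partition $R$ into pieces $R_1,\dots,R_k$. Choose bounded open sets $U_i\supset R_i$ with disjoint closures, each contained in the union of the balls of its class.

For large $n$, property (a) shows that two linked balls share a point of $Y_n$. By (b), $Y_n\cap U_i$ then lies in one component $W^i$ of $W_n$. By Lemma 3.1(ii) and Step 2, all zeros of $\beta_{g_n}$ lie in $\bigcup U_i$, and the indices of those in $U_i$ add up to $\operatorname{ind}R_i$.

**Step 4.** *Creation and cancellation.* Fix a large $n$. If $R_i$ meets $K$, use (a) to choose a finite set $Z_i\subset W^i\cap U_i$ within Hausdorff distance $\varepsilon/2$ of $K\cap R_i$, containing no zero. After adding nearby points if necessary, give its points signs whose sum is $\operatorname{ind}R_i$. If $R_i$ misses $K$, then $\operatorname{ind}R_i=0$, and we put $Z_i=\emptyset$.

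Let $Z=\bigcup Z_i$. In every component of $W_n$, the sum of the signs equals the sum of the indices of the zeros. If $K$ is a singleton, its piece has index $1$, and we take $Z$ to be a singleton.

Identify $\Sigma_n$ with $\mathbb S^m$. In each distinct component $W^i$, choose a connected, relatively compact open set $X_j$ containing its zeros and its points of $Z$. By (3.7), every $g$ that is sufficiently $C^0$-close to $g_n$ satisfies
$$1+|a(\cdot,g)|^2<L^2e^{2g}\quad\text{on }\overline{X_j}.$$
If such a $g$ is admissible, then by convexity the whole segment from $dg$ to $dg+\beta_g=a(\cdot,g)$ satisfies the strict bound (3.8) on $\overline{X_j}$. Consequently, *for small $\delta$, every $\delta$-perturbation supported in $X_j$ preserves admissibility.*

By Lemma 2.2, create at each point of $Z$ a nondegenerate zero with the assigned sign, and call it marked. We do this in small disjoint balls that contained no zeros. After a $C^\infty$-small change, all zeros are nondegenerate and lie in $\bigcup X_j\setminus\mathcal G$, and the marked zeros have moved only slightly. The total index in each $X_j$ is unchanged, so its unmarked zeros have total index $0$.

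Take two unmarked zeros of opposite index in $X_j$, and delete from $X_j$ the sphere $\mathcal G$ and all other zeros. Since $m\ge4$, the remaining manifold is connected. Proposition 3.1 removes the pair.

After finitely many such steps, we obtain an admissible $g$ with $|g-g_n|\le1/n$ whose only zeros are the marked ones. The corresponding solutions are within Hausdorff distance $\varepsilon$ of $K$.

**Step 5.** *Uniform approximation.* As $n\to\infty$, the gauges $\ell^g$ of Step 4 converge to $\ell$ uniformly on the compact set $D_L$, which misses $0$. For large $n$, we thus have $\ell^g(\bar u)>1$, and $|\ell^g-\ell|<\varepsilon|\cdot|$ on a neighborhood of $D_L$ in $H$. Put
$$\tilde\ell=\max\big\{\ell-\varepsilon|\cdot|,\ \min\{\ell^g,\ \ell+\varepsilon|\cdot|\}\big\}.$$
This is a gauge with $\operatorname{Lip}\tilde\ell\le L$ and $|\tilde\ell-\ell|\le\varepsilon|\cdot|$, and it equals $\ell^g$ near $D_L$. By Lemma 3.1(i), the solutions for both gauges lie in $D_L$, so they coincide. $\square$

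The next result applies to every set that is star-shaped with respect to a ball, since $\rho$ can always be decreased.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $C$ be $\rho'$-star-shaped for some $\rho'>\rho$. Then, for every $u\in S(C)$, there are $C_n\xrightarrow{\rho}C$ with $\liminf\operatorname{dist}_V(u,S(C_n))>0$.*

*Proof.* Estimate (3.9) also holds for $\ell$. It gives, near $u$, a projection $\pi$ onto $\{\ell=1\}$ along $\hat u$. Choose $\hat v\in A^{-1}H$ independent of $\hat u$. Since $S(C)\subset D_{1/\rho'}$, there is $\tau_0>0$ such that the path $\pi(v+\tau\hat v)$, $0\le\tau\le\tau_0$, lies in $R$ for every $v\in S(C)$ near $u$. Its endpoint is at distance at least $\tau_0\operatorname{dist}_V(\hat v,\mathbb R\hat u)$ from $v$.

Hence, if $B$ is a small open ball around $u$, every solution in $B$ is joined in $R$ to $K=R\setminus B$. A piece missing $K$ then contains no solution and has index $0$. By Theorem 3.1, $K$ is attainable. $\square$

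If $C$ is convex, (3.1) is the classical variational inequality on $C\cap V$, and it has a unique solution $u^*$. Let $R_*$ be the component of $R$ containing $u^*$.

**Theorem 3.2.** *Assume* [H$_V$], [H$_A$], [H$_C$] *and* [H$_f$], *and let $C$ be convex.*

(i) *If $A$ is nonsymmetric, the attainable sets are the compact subsets of $R$ that meet $R_*$. For every $q\in R_*$, there are $C_n\xrightarrow{\rho}C$ with $S(C_n)=\{u_n\}$ and $u_n\to q$ in $V$.*

(ii) *If $A$ is symmetric, the attainable sets are the compact subsets of $R$ that contain $u^*$. Moreover, $\operatorname{dist}_V(u^*,S(C_n))\to0$ whenever $C_n\xrightarrow{\rho}C$.*

*Proof.* (i) A piece has index $1$ if it contains $u^*$, and index $0$ otherwise. In the compact space $R$, the intersection of the pieces containing $u^*$ is $R_*$. These pieces are closed under finite intersections, so a compact set meets all of them exactly when it meets $R_*$. Now apply Theorem 3.1.

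(ii) Necessity is the usual convergence of minimizers. Let $\ell_n$ be as in Lemma 3.1(ii), and let $C_n=\{\ell_n\le1\}$. By the compact embedding, $C_n\cap V$ is weakly sequentially closed. So the energy $\frac12\langle Av,v\rangle-\langle f,v\rangle$ has a minimizer $u_n$ on it, and $\ell_n(u_n)=1$ for large $n$.

If $v\in T_{C_n}(u_n)\cap V$ and $\delta>0$, then $\ell_n^0(u_n;v-\delta u_n)<0$, so $v-\delta u_n$ is a feasible direction. Letting $\delta\to0$ gives $u_n\in S(C_n)$. Thus $(u_n)$ is relatively compact, with cluster points in $C$. Every $v\in C\cap V$ is the limit of $v/\max\{1,\ell_n(v)\}\in C_n$. Hence each cluster point minimizes the energy on $C\cap V$, and $u_n\to u^*$.

Conversely, let $K$ be compact with $u^*\in K\subset R$. Take the convex gauges $\ell_n$ of Step 2 above, without the final change. Their unique solutions tend to $u^*$, as just shown. Property (a), Lemma 2.2, the preservation of admissibility and Step 5 do not use nonsymmetry. We can therefore create zeros at the points of a finite set $Z\subset W_n$ close to $K$, changing $g_n$ only near $Z$. The new solution set contains $Z$, and each of its points is close to $Z$ or to $u^*$. Step 5 completes the proof. $\square$

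**Remark 3.1.** If $C_n\xrightarrow{\rho}C$, then $C_n\cap V\to C\cap V$ in the sense of Mosco, by the compact embedding and the recovery sequence just used. By [2], the sets in Theorem 3.2(i) are therefore eventually nonconvex whenever $q\ne u^*$. We do not treat dimensions below five, nonlinear operators, or symmetric operators with a nonconvex limit set.

## 4. CONSTRAINED CONVECTION-DIFFUSION PROBLEM

We apply the results to stationary heat transport with a bound on the mean temperature. Let $\Omega\subset\mathbb R^d$ be a bounded domain of measure $1$, and let $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$. For a constant velocity $\mathbf b\in\mathbb R^d$, put
$$\langle Au,v\rangle=\int_\Omega\big(\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)\,v\big)\,dx .$$
The convection term is skew. Thus [H$_A$] holds, and $A$ is symmetric exactly when $\mathbf b=0$. Let $C=\{u\in H:\int_\Omega u\,dx\le1\}$, and let $f\in L^2(\Omega)$ satisfy $\int_\Omega A^{-1}f\,dx>1$. By Lemma 3.1, problem (3.1) takes the following form.

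**Problem $(\mathscr P)$.** Find $u^*\in H_0^1(\Omega)$ and a constant $\mu>0$ such that
$$-\Delta u^*+\mathbf b\cdot\nabla u^*=f-\mu\quad\text{in }\Omega,\qquad\int_\Omega u^*\,dx=1 .$$

The constraint thus acts as a spatially uniform heat sink. Fix $0<\rho<1$. The set $R$ consists of the functions $u\in H_0^1(\Omega)$ for which some sink $w\in L^2(\Omega)$ satisfies
$$-\Delta u+\mathbf b\cdot\nabla u=f-w,\qquad\int_\Omega u\,dx=1,\qquad\rho\|w\|_{L^2}\le\int_\Omega wu\,dx.\tag{4.1}$$
It is the intersection of $D_{1/\rho}$ with a hyperplane, so it is convex and $R_*=R$. The inequality in (4.1) is strict at $u^*$. Therefore $R$ contains $u^*+A^{-1}k$ for all small $k\in L^2(\Omega)$ with $\int_\Omega A^{-1}k\,dx=0$, and it is infinite-dimensional. Theorem 3.2 gives the following result.

**Theorem 4.1.** *Under the assumptions of this section:*

(i) *If $\mathbf b=0$, $C_n\xrightarrow{\rho}C$ and $S(C_n)=\{u_n\}$, then $u_n\to u^*$ in $H_0^1(\Omega)$.*

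(ii) *If $\mathbf b\ne0$, the limits in $H_0^1(\Omega)$ of sequences $u_n$ with $S(C_n)=\{u_n\}$ and $C_n\xrightarrow{\rho}C$ are exactly the functions satisfying* (4.1).

**Remark 4.1.** Part (ii) holds however small the velocity is. With any nonzero convection, uniquely solvable problems whose constraints converge to the half-space $C$ can produce a nonuniform sink in the limit.
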